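# Width Removes Exactly One Layer from the Worst-Case Landscape Complexity of Globally Gated Deep Linear Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Bayesian learning in a Globally Gated Deep Linear Network (GGDLN) with $M$ gates and $L$ hidden layers is described by matrix order parameters, the largest of size $M^L\times M^L$. In this work we determine how far the cost of solving this theory can be reduced. We consider fixed $L\ge2$, large $M$, positive temperature, and worst-case data of polynomial size. The self-consistency equations can have $\exp(M^{2L-o(1)})$ stable solutions with different predictions. When the width exceeds the number of examples by more than $M^L$, the exponent $2L$ drops to $2L-2$. It drops no further, even at arbitrarily small load, provided the labels may be large compared with the prior. We prove matching upper bounds in both regimes. Assuming the randomized exponential time hypothesis, the same two exponents give the optimal running time for computing the posterior mean by any method.

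## 1 Introduction

Few models of deep learning can be solved when the number of examples $P$ is proportional to the width $N$. Deep linear networks are the main example, and with a single output their kernel is renormalized by a scalar [2, 3]. Li and Sompolinsky [1] obtained a solvable nonlinear model by adding fixed gates shared across neurons and layers. In their GGDLNs the kernel changes shape, through matrices of sizes $M,M^2,\dots,M^L$. They point to the growth of these matrices as a limitation of the theory. Their work leaves open whether this growth comes from the derivation or from the network, and how many solutions the self-consistency equations have.

Earlier work suggests two opposite answers. Overparameterization can make Bayesian networks easier to sample [6, 7], so one might expect the problem to become easy at small load $P/N$. On the other hand, weight decay in deep linear networks induces nonconvex Schatten penalties [8] and first-order transitions [10]. Norm-minimization problems also describe the implicit bias of gated networks [9]. Nonconvex sparsity penalties and low-rank completion are hard in the worst case [11, 12]. Over finite fields, completion has a conditional lower bound exponential in the square of the pathwidth [13]. These results do not say how much of the GGDLN order parameter can be hard to determine. We know of no earlier lower bound for GGDLNs on the number of solutions or on the cost of prediction.

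Here we determine both. For instances of size polynomial in $M$, the logarithm of the worst-case number of distinguishable solutions is as follows.

| Regime | Lower bound | Upper bound |
|---|---|---|
| Unrestricted load | $M^{2L-o(1)}$ | $O(M^{2L}\log M)$ |
| $N>P+M^L$, down to arbitrarily small load | $M^{2L-2-o(1)}$ | $O(M^{2L-2}\log M)$ |

The same table gives the logarithm of the optimal running time, with the lower bounds then conditional on the randomized exponential time hypothesis. The main construction is the lower bound in the second row. There the width imposes no rank constraint, and the shared gates can be read in any order, so the difficulty has to be produced by the Gaussian prior.

First, we recall the network and its Hamiltonian. We then state the two constructions and their consequences, followed by the upper bounds. The Supplementary Information (SI) contains the proofs of the theorems.

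## 2 The network and its Hamiltonian

**Architecture:** We number the layers from the output. A network $\Theta=(A_1,\dots,A_L,W)$ computes

$$f_\Theta(g,x)=A_1(g)\cdots A_L(g)\,Wx,\qquad A_j(g)=\sum_{m=1}^M g_mA_j^m. \tag{1}$$

Here $x\in\mathbb R^{N_0}$ is the input, $g\in\mathbb R^M$ lists the gate values, and the $A_1^m$ are row vectors. An example is a triple $(g,x,y)$, so gate values are supplied with the data, as in the top-down gating of [1].

Unmarked norms are Euclidean or Frobenius, and $\|\Theta\|^2$ is the sum of all squared weights. We fix $L\ge2$. Constants $C$, and those in $O(\cdot)$, depend only on $L$. The notation $o(1)$ refers to $M\to\infty$.

**Posterior distribution:** All hidden layers have width $N\ge M^L$. Under the prior, the entries of $A_j^m$ are $\mathcal N(0,1/N)$ and those of $W$ are $\mathcal N(0,1)$, all independent. This is the model of [1], with the prior amplitude $\sigma$ and the remaining normalization absorbed into the inputs. The likelihood is $\exp(-\|f-Y\|^2/2T)$, where $Y$ lists the $P$ labels and $T>0$. Posterior means are written $\langle\cdot\rangle$.

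**Order parameters:** In a *core network*, $A_j^m$ has size $M^{j-1}\times M^j$. Stacking these $M$ blocks vertically gives a square matrix $\hat A_j$. To positive definite matrices $U=(U_1,\dots,U_L)$ we associate the core network with $\hat A_j=U_j^{1/2}$, and write $f_{U,W}$ for its output. The renormalized kernel $K_U$ is the covariance of its training outputs when $W$ is standard Gaussian. At temperature $T$, the Hamiltonian of [1] is

$$2H(U)=Q(U)+\log\det(K_U+T)+NJ(U), \tag{2}$$

where $J(U)=\sum_j(\operatorname{tr}U_j-\log\det U_j)$ and

$$Q(U)=Y^\top(K_U+T)^{-1}Y=\min_W\Big[\|W\|^2+\tfrac1T\|f_{U,W}-Y\|^2\Big]. \tag{3}$$

The self-consistency equations are $\nabla H=0$. The minimizer $W_U$ in Eq. 3 gives the kernel predictor $\bar f_U=f_{U,W_U}$. At finite width, $\langle f\rangle$ is exactly the average of $\bar f_U$ under the probability measure proportional to

$$e^{-H(U)}\,\nu(dU),\qquad \nu(dU)=\prod_j(\det U_j)^{-(M^j+1)/2}\,dU_j \tag{4}$$

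(SI A.1). Such mixture representations are known for ungated networks [4, 5].

## 3 Lower bounds on kernel shape renormalization

**Encoding Boolean systems:** A *Boolean system* consists of at most $2q$ linear equations in $z\in\{0,1\}^q$. Each equation has at most five variables, coefficients $\pm1$, and an integer right-hand side in $[-5,5]$.

Given $q$ test examples, the *prediction* of $U$ is the vector of values of $\bar f_U$ on them. We compare predictions in the maximum norm. A data set *encodes* a Boolean system if, for some level $E$, the following hold.

- **(E1)** Every solution $z$ is within $1/20$ of the prediction of some $U$ with $H(U)\le E$.
- **(E2)** If $H(U)\le E+N$, the prediction of $U$ is within $1/20$ of a solution.
- **(E3)** If a solution exists, the vector of posterior means is within $1/10$ of the convex hull of the solutions.

### 3.1 Wide networks

**Theorem 1.** *For all large $M$ there is $q=M^{2L-2-o(1)}$ with the following property. Let $P\ge M^C$ and $N\ge2P$. Every Boolean system in $q$ variables is encoded, simultaneously for all $T\in(0,1]$, by a data set with $P$ training examples and binary gates. The inputs have norm at most $M^C$ and the labels have magnitude at most $M^C\sqrt{N/P}$. The data can be computed in time polynomial in $P$ and $\log N$.*

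At any fixed load $P/N\le1/2$, the inputs and labels stay bounded as $N\to\infty$. The construction therefore lies within the thermodynamic limit of [1]. Its gates can also be taken to be zero-threshold step functions of the input (SI C.3).

Large labels, which correspond to small $\sigma$, favor interpolators of nearly minimal norm. We design a task whose nearly optimal interpolators must read $L$ groups of gates in one particular order. A small additional task then perturbs the two nonadjacent layers $A_{L-1}$ and $W$, and the output contains the product of the two perturbations. This is a product of matrices of side about $M^{L-1}$, which can carry $M^{2L-2-o(1)}$ Boolean constraints.

### 3.2 Networks at high load

**Theorem 2.** *Let $T=1$. For all large $M$ there is $q=M^{2L-o(1)}$ with the following property. For $N\ge M^C$, every Boolean system in $q$ variables is encoded by a data set with binary gates and $P=\alpha N$, where $\alpha\le M^C$ does not depend on $N$. Input norms and label magnitudes are at most $M^C$. The data can be computed in time polynomial in $N$.*

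Multiplying the training inputs and labels by $\sqrt T$ gives the same Hamiltonian, up to a constant, at any other positive temperature. Here the rank constraint comes from the term $\log\det(K_U+T)$, and it acts on the largest order parameter.

### 3.3 Number of solutions and cost of prediction

An instance has *size* $n\ge4$ if $n$ bounds $N,M,N_0,P,T,1/T$, the number of test examples, and the magnitudes and bit lengths of all its rational data.

The randomized exponential time hypothesis (ETH) says that, for some $c>0$, no bounded-error algorithm decides 3-SAT with $v$ variables in time $O(2^{cv})$. By the sparsification lemma [17], we may let $v$ count variables and clauses together.

**Corollary 3.** *Put $k=L-1$ in the setting of Theorem 1 and $k=L$ in that of Theorem 2.*

*(a) There are data for which $H$ has $\exp(M^{2k-o(1)})$ local minima whose predictions are pairwise at distance at least $9/10$. Every path between two of them rises at least $N$ above both.*

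*(b) Under randomized ETH, for every $\varepsilon>0$, no bounded-error algorithm estimates $\langle f(g,x)\rangle$ within $1/4$ in time $\exp(M^{2k-\varepsilon})\,n^{O(1)}$. For $k=L-1$ this holds on instances with $N=P^a$, for any fixed integer $a\ge2$, and even on instances with $N=2^M$ and $P=M^{O(1)}$.*

*Proof.* (a) Encode the system with no equations. The set $\{H\le E+N\}$ is compact. By (E2) it splits into $2^q$ disjoint closed pieces, according to the rounded prediction. By (E1) the minimum on each piece is at most $E$, so it is a local minimum of $H$. A path between different pieces must leave the set.

(b) Replace each clause $\ell_1\vee\ell_2\vee\ell_3$ by $\ell_1+\ell_2+\ell_3+z'+z''=3$, with two new Boolean variables. Encode the resulting system at $T=1$, with $P=M^{O(1)}$, and round an estimate of the first posterior mean. If the system is solvable, (E3) shows that some solution takes this value of $z_1$. Add that equation and continue with $z_2$, amplifying the success probability by repetition. After $q$ steps, check the assignment. Since $q=M^{2k-o(1)}$ and $\log n=O(M)$, the supposed algorithm would decide 3-SAT in time $2^{o(q)}$. ∎

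## 4 Matching upper bounds

**Theorem 4.** *Consider any instance of size $n$ with $N\ge M^L$. Put $k=L-1$ if $N>\min(P,N_0)+M^L$, and $k=L$ otherwise.*

*(a) A bounded-error algorithm estimates the posterior mean on a test example within $1/n$ in time $n^{O(M^{2k})}$.*

*(b) Any family of stationary points of $H$ whose predictions are pairwise at distance at least $1/n$ has at most $n^{O(M^{2k})}$ members.*

In a wide network the prior makes $H$ convex in $U_L$ when the other order parameters are fixed, so only $U_1,\dots,U_{L-1}$ need to be searched. Theorem 1 shows that no additional width removes a second layer from this search.

## 5 Discussion

We have determined the worst-case number of distinguishable solutions of kernel shape renormalization, up to $o(1)$ in the exponent of $M$. The bound on running time concerns the posterior itself. Under randomized ETH, it therefore applies to any reformulation of the theory, whatever its order parameters. Proposition 9 in the SI gives the same conditional bound, $\exp(M^{2L-2-o(1)})$, for approximating the smallest norm of an interpolating GGDLN of unlimited width to inverse-polynomial accuracy.

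The results have several limitations. The data are engineered, and the labels are polynomially large compared with the prior. We make no claim about natural or random tasks. The depth is fixed and our constants grow quickly with it. Theorem 1 is uniform as $T\to0$, whereas Theorems 2 and 4 use a positive temperature. Finally, we have not determined how the exponent rises from $2L-2$ to $2L$ as the load increases from $1$ to a power of $M$.

# Supplementary Information (SI)

We write $a\lesssim b$ for $a\le M^Cb$. The small parameters $\theta,\delta,\eta$ below are negative integer powers of $M$. They are chosen after the constants hidden in $\lesssim$, and $\eta$ is chosen last. The nuclear norm is $\|\cdot\|_*$.

## A Order parameters and the posterior

### A.1 Reduction to a core network

**Lemma 5.** *(a) The prior output has the law of $f_{U,W}$, where $W$ is standard Gaussian and, independently, $U$ has law proportional to $e^{-NJ(U)/2}\nu(dU)$. This remains true with Cholesky factors in place of symmetric square roots.*

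*(b) Every network $(A,W)$, of any widths, computes some $f_{U,W'}$ with $U_j\succeq I$, $\operatorname{tr}U_j\le\|A_j\|^2+M^j$ and $\|W'\|\le\|W\|$.*

*Proof.* Start with $O_0=1$. Let $Z_j$ be the stack of the matrices $O_{j-1}A_j^m$, and set

$$U_j=Z_jZ_j^\top+tI,\qquad O_j=U_j^{-1/2}Z_j.$$

The core weights $A'_j$ satisfy $O_{j-1}A_j(g)=A'_j(g)O_j$. Hence the output equals $f_{U,O_LW}$.

For (b), take $t=1$ and note that each $O_j$ is a contraction. For (a), take $t=0$. Then $O_{j-1}$ has orthonormal rows, so given the earlier layers, $Z_j$ has independent $\mathcal N(0,1/N)$ entries. The $U_j$ are therefore independent Wishart matrices with the stated density [19], and $O_LW$ is an independent standard Gaussian matrix. The argument works for either choice of square root. ∎

Integrating out $W$ gives Eq. 4. Multiplying out a core network gives

$$A_1(g)\cdots A_L(g)=(g^{\otimes L})^\top\mathcal F_U,\qquad \mathcal F_U=\prod_{j=1}^L\big(I_{M^{L-j}}\otimes U_j^{1/2}\big).$$

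Thus, if $\Phi$ has the training features $g^{\otimes L}\otimes x$ as its rows,

$$K_U=\Phi\,(\mathcal F_U\mathcal F_U^\top\otimes I_{N_0})\,\Phi^\top. \tag{5}$$

### A.2 Concentration at finite width

**Lemma 6.** *Let $N\ge5M^L$. Suppose that $\log\det(K_U+T)\ge c_0-NJ(U)/2$ for all $U$, and that $2\min H\le c_0+Nh$. Put*

$$\epsilon=\exp\big(-N+CM^{2L}(h+\log(N+P))\big).$$

*The event $H>\min H+N$ has posterior probability at most $\epsilon$. Its contribution to $\langle f(g,x)\rangle$ has magnitude at most $\epsilon\|g\|^L\|x\|$.*

*Proof.* Subtract $c_0/2$ from $H$, so that $H\ge Q/2+NJ/4$. Note that $J\ge M^L$ and $J\ge\frac12\sum_j\operatorname{tr}U_j$. At a minimizer we have $Q\le Nh$ and $J\le2h$, so the eigenvalues of all $U_j$ lie in $[e^{-2h},4h]$.

Consider the ball of radius $e^{-Ch}/(N+P)$ around this minimizer. On it, $\mathcal F_U\mathcal F_U^\top$ changes by a factor of at most $1\pm1/(Nh+P)$ in the semidefinite order. By Eq. 5 the same holds for $K_U+T$. Also, $NJ$ changes by at most $1$. Thus $H\le\min H+C$ on the ball, which has dimension $O(M^{2L})$. It follows that

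$$\int e^{-H}d\nu\ge\exp\big(-\min H-CM^{2L}(h+\log(N+P))\big).$$

Next, $\operatorname{tr}U_j\le8H$ and $\|W_U\|^2\le2H$. Both $1$ and $|\bar f_U(g,x)|/(\|g\|^L\|x\|)$ are therefore at most $(CN)^Le^{H/N}$. With $\beta=(4M^L+1)/N\le1$,

$$\int_{H>\min H+N}e^{H/N-H}d\nu\le e^{-(1-\beta)(\min H+N)}\int e^{-M^LJ}d\nu.$$

The last integral is a product of Wishart normalizing constants with $2M^L$ degrees of freedom, and is at most $e^{CM^{2L}}$. Since $\beta(\min H+N)=O(M^Lh)$, dividing the two estimates proves the lemma. ∎

## B Building blocks of the encodings

### B.1 Boolean variables inside a matrix product

A product of $d\times d$ matrices contains $d^{2-o(1)}$ independent scalar products. This idea goes back to Strassen [16]. We use the Ruzsa–Szemerédi construction [15].

**Lemma 7.** *For some $q=d^{2-o(1)}$, every Boolean system in $q$ variables can be converted in polynomial time into $O(d^2)$ linear equations, with bounded integer coefficients, on $d\times d$ matrices $X_1,X_2,X_3$. The variables $z$ are designated entries of $X_1$, and:*

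*(a) Every Boolean solution extends to $0/1$ matrices $X_1,X_2$ that satisfy the equations with $X_3=X_1X_2$.*

*(b) Let $\rho\ge1$ and $\tau\le1/(1000d\rho)$. If $\|X_1\|,\|X_2\|\le\rho$, $\|X_3-X_1X_2\|\le\tau$, and each equation holds within $\tau$, then $z$ is within $1/100$ of a Boolean solution.*

*Proof.* Behrend's construction [14] gives, in polynomial time, a set $\mathcal B\subseteq\{1,\dots,\lfloor d/3\rfloor\}$ of size $d^{1-o(1)}$ with no nontrivial three-term progression. Index the variables by pairs $(a,b)$ with $1\le a\le d/3$ and $b\in\mathcal B$. Require

$$z_{a,b}:=(X_1)_{a,a+b}=(X_2)_{a+b,a+2b}=(X_3)_{a,a+2b}.$$

Require all other entries of $X_1$ and $X_2$ to vanish, and include the equations of the system.

Consider a term $(X_1)_{a,i}(X_2)_{i,a+2b}$. If neither factor is required to vanish, then $i-a$ and $a+2b-i$ lie in $\mathcal B$ and have average $b$. This forces $i=a+b$, which proves (a).

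Under the assumptions of (b), the same observation gives $|z_{a,b}^2-z_{a,b}|\le4d\rho\tau\le1/250$. Each variable is thus within $1/100$ of $0$ or $1$. The rounded vector satisfies each integer equation with error less than $1$, hence exactly. ∎

### B.2 Imposing linear equations with examples

Let $\mathcal S$ be the family of nonempty sets of at most $L$ gates, and let $D=|\mathcal S|$, which is of order $M^L$. Write $\mathbf 1_S$ for the indicator of $S$ and $\mathbf 1$ for the all-ones gate vector. For each $S'\in\mathcal S$ choose a degree-$L$ monomial $g^{S'}$ with support $S'$, and set

$$p_S(g)=\sum_{S\subseteq S'\in\mathcal S}(-1)^{|S'\setminus S|}g^{S'}.$$

Then $p_S(\mathbf 1_{S'})=[S=S']$ for $S'\in\mathcal S$. On binary gate vectors, degree-$L$ forms span a space of dimension $D$, so the $p_S$ are a basis of it. Evaluating at $\mathbf 1$ gives, for every network,

$$f(\mathbf 1,x)=\sum_{S\in\mathcal S}\kappa_Sf(\mathbf 1_S,x),\qquad \kappa_S=(-1)^{L-|S|}\binom{M-|S|-1}{L-|S|}\ne0. \tag{6}$$

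**Probes.** A *linear statistic* is a functional $\ell(f)=\sum_{S\in\mathcal S}f(\mathbf 1_S,v_S)$. By inclusion–exclusion, the coefficient of a product of $L$ distinct gates in $f(\cdot,x)$ is a linear statistic. To probe $\ell$, add a new input coordinate with unit vector $u$, and add the $D$ training examples

$$(\mathbf 1_S,\ \kappa_Su/\eta-v_S,\ 0),\qquad S\in\mathcal S.$$

By Eq. 6 their outputs sum to $f(\mathbf 1,u/\eta)-\ell(f)$. To impose $\ell(f)=b$, add the training example $(\mathbf 1,u/\eta,b)$. To read out $\ell$, use $(\mathbf 1,u/\eta)$ as a test example instead. Finally, multiply all training inputs and labels by $1/\eta$.

This construction has two properties.

- **(P1)** If all training residuals are $\lesssim1$, then each equation holds, and each test output equals its statistic, up to an error $\lesssim\eta$.
- **(P2)** A function on the original inputs that satisfies the equations extends to an exact interpolator with exact readouts. It suffices to set $f(\mathbf 1_S,u)=\eta f(\mathbf 1_S,v_S)/\kappa_S$.

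## C The construction for wide networks

### C.1 Forcing the order of the gates

Let $R=2(L+1)!$. Choose disjoint groups of gates $G_1,\dots,G_L$ of sizes $m_j=R^{2L(j-1)}m_1$, and a further group $G_*$ of size $m_{L-1}$. Take $m_1$ to be the largest perfect square for which the groups fit among the $M$ gates. Put

$$d_j=m_1\cdots m_j,\qquad \lambda=(d_1\cdots d_L\,d_L)^{-1/2}.$$

Then $d_j$ is of order $M^j$, and $\lambda$ is rational.

Let $F_0$ be the matrix whose row $(i_1,\dots,i_L)\in G_1\times\dots\times G_L$ is the coefficient of $g_{i_1}\cdots g_{i_L}$ in $A_1(g)\cdots A_L(g)$. Define $F_1$ in the same way, with $G_*$ replacing $G_{L-1}$.

We use two blocks of input coordinates, indexed by $G_1\times\dots\times G_L$ and $G_1\times\dots\times G_{L-1}$. Let $W_0,W_1$ be the corresponding column blocks of $W$, and put $B_{ab}=F_aW_b/\lambda$. All entries of these matrices are linear statistics.

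Call $A_j^m$ *misplaced* if $m\notin G_j$. Let $\omega$ be the total squared norm of the misplaced weights.

**Lemma 8.** *For a network of any widths with $\|B_{00}-I\|\le\tau$,*

$$\sum_j\|A_j\|^2+\|W_0\|^2\ge(L+1)(1-\tau)+\omega/2.$$

*Proof.* Let $A_{j,l}$ be the stack of the $A_j^m$ with $m\in G_l$. We have $B_{00}=\sum_\pi B_\pi$, where the permutation $\pi$ specifies that layer $j$ reads group $\pi(j)$. Up to the order of its rows,

$$B_\pi=\Big[\prod_{j=1}^L I_{t_j}\otimes\sqrt{d_j}\,A_{j,\pi(j)}\Big]\sqrt{d_L}\,W_0,\qquad t_j=\prod_{i>j}m_{\pi(i)}. \tag{7}$$

The group sizes increase, so $t_jd_j\le d_L$, with equality when $\pi$ is the identity. If $j$ is the first index moved by $\pi$, then $\pi(j)>j$ and

$$t_jd_j=d_Lm_j/m_{\pi(j)}\le R^{-2L}d_L. \tag{8}$$

*Pruning.* Delete all singular components larger than $R$ from every $\sqrt{d_j}A_{j,l}$ and from $\sqrt{d_L}W_0$. Let $e$ be the total squared weight removed. Let $\omega'$ be the remaining misplaced squared weight, and let $c$ be the remaining squared weight of the $A_{j,j}$ and $W_0$. The left side of the lemma equals $c+e+\omega'$, and $\omega\le e+\omega'$.

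If squared weight $e_{j,l}$ is removed from $A_{j,l}$, the removed part has rank at most $d_je_{j,l}/R^2$. The corresponding factor in Eq. 7 then changes by rank at most $d_Le_{j,l}/R^2$. The same reasoning applies to $W_0$. Hence each $B_\pi$ differs from its pruned version $B'_\pi$ by rank at most $d_Le/R^2$.

*Other orders.* Every $\pi\ne\mathrm{id}$ moves at least two indices. Bound the first moved factor and one other moved factor in Frobenius norm, and the remaining $L-1$ factors in operator norm. By Eq. 8,

$$\|B'_\pi\|_*\le R^{L-1}\cdot R^{-L}\sqrt{d_L\omega'}\cdot\sqrt{d_L\omega'}=d_L\omega'/R.$$

Thus $B'_{\mathrm{id}}=I-E_1-E_2$, where

$$\operatorname{rank}E_1\le L!\,d_Le/R^2,\qquad \|E_2\|_*\le d_L(L!\,\omega'/R+\tau).$$

*The intended order.* Write $s_i$ for singular values. Mirsky's inequality gives $\sum_i|s_i(I-E_2)-1|\le\|E_2\|_*$. A perturbation of rank $r$ shifts the ordered singular values by at most $r$ places [18]. Therefore

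$$\sum_is_i(B'_{\mathrm{id}})^{2/(L+1)}\ge\sum_i\min\{1,s_i(B'_{\mathrm{id}})\}\ge d_L-\operatorname{rank}E_1-\|E_2\|_*.$$

Horn's inequality states that $\sum_is_i(\prod_jZ_j)^p\le\sum_i\prod_js_i(Z_j)^p$ for $p>0$ [18]. Apply it to the $L+1$ factors in Eq. 7, and then use the arithmetic–geometric mean inequality. This bounds the left side above by $d_Lc/(L+1)$.

By the choice of $R$, we obtain $c\ge(L+1)(1-\tau)-(e+\omega')/2$. Adding $e+\omega'$ completes the proof. ∎

### C.2 Interpolators of nearly minimal norm

**Proposition 9.** *For large $M$ and some $q=M^{2L-2-o(1)}$, every Boolean system in $q$ variables yields, in polynomial time, a data set $\mathcal D_0$ with binary gates and a number $\xi\in[M^{-C},1/2]$. The dimensions and entries of $\mathcal D_0$ are at most $M^C$ in magnitude, and:*

*(a) For each solution $z$, some network interpolates $\mathcal D_0$, has test outputs $z$, and satisfies $\|\Theta\|^2\le L+1+\xi$.*

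*(b) If a network of any widths has $\|\Theta\|^2\le L+1+2\xi$ and all residuals at most $2$ in magnitude, its test outputs are within $1/50$ of a solution.*

*Proof.* Put $d=d_{L-1}$ and $\xi=3d\theta^2$. Fix a bijection between $G_*$ and $G_{L-1}$. Fix also a gate $i_0\in G_L$, and call the $d$ indices with $i_L=i_0$ *marked*.

Let $\theta X_1$ be the submatrix of $B_{10}$ on marked rows and columns. Let $\theta X_2$ and $\theta^2X_3$ consist of the marked rows of $B_{01}$ and $B_{11}$. Using probes, impose $B_{00}=I$, the vanishing of the unmarked rows of $B_{01}$, and the equations of Lemma 7. The test examples read out $z$.

(a) Take $X_1,X_2$ from Lemma 7(a). Index the neurons between $A_j$ and the next factor by $G_1\times\dots\times G_j$. Set $A_{j,j}=I/\sqrt{d_j}$ and $W_0=I/\sqrt{d_L}$. Let the stack of $A_{L-1}^m$ over $m\in G_*$ be $\theta X_1/\sqrt d$. Put $\theta X_2/\sqrt{d_L}$ in the marked rows of $W_1$. Set all other weights to zero.

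Then $B_{00}=I$, $B_{10}=\theta I_{m_L}\otimes X_1$ and $B_{11}=B_{10}B_{01}$. All equations hold, and the squared norm is at most $L+1+2d\theta^2$.

By (P2), each probe coordinate must carry a degree-$L$ form with coefficients $\lesssim\eta/\theta^2$. Supply these forms with a parallel core network having $\hat A_j=\theta M^{-L}I$. Its input weights are $(\theta M^{-L})^{-L}$ times the required coefficients. For $\eta$ small enough, this adds at most $2\theta^2$ to the squared norm.

(b) Choose $\eta\le\theta^4$. By (P1), all equations hold up to $\lesssim\theta^4$. Lemma 8 gives $\omega\lesssim\theta^2$.

Let $\Pi$ be the orthogonal projection onto the range of $W_0$. Replacing every $A_L^m$ by $A_L^m\Pi$ leaves $B_{00}$ unchanged. Applying Lemma 8 to the modified network gives

$$\sum_m\|A_L^m(I-\Pi)\|^2+\|W_1\|^2\lesssim\theta^2.$$

Each row of $F_0$ or $F_1$ is a sum of $L!$ products of weight matrices of bounded norm. Consequently,

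$$\|F_1\|\lesssim\theta,\qquad\|F_0(I-\Pi)\|\lesssim\theta,\qquad\|F_1(I-\Pi)\|\lesssim\theta^2.$$

To see the last bound, note that each product in $F_1$ contains a factor from $G_*$, which is misplaced. If that factor is in layer $L$, the factor from $G_L$ is misplaced too. Otherwise, $A_L^m(I-\Pi)$ supplies a second small factor.

Write $\Pi W_1=W_0\Xi$. The bounds above give

$$\|B_{01}-B_{00}\Xi\|\lesssim\theta^2,\qquad\|B_{11}-B_{10}\Xi\|\lesssim\theta^3,\qquad\|B_{01}\|+\|B_{10}\|\lesssim\theta.$$

Since $\|B_{00}-I\|\lesssim\theta^4$, we get $\|\Xi-B_{01}\|\lesssim\theta^2$, and then $\|B_{11}-B_{10}B_{01}\|\lesssim\theta^3$. The unmarked rows of $B_{01}$ have norm $\lesssim\theta^4$. Therefore

$$\|X_1\|+\|X_2\|\lesssim1,\qquad\|X_3-X_1X_2\|\lesssim\theta.$$

For $\theta$ a sufficiently small power of $M$, Lemma 7(b) and (P1) give the claim. ∎

### C.3 Proof of Theorem 1

**The data.** Let $\mathcal D_0$ have $P_0$ training examples with labels $Y_0$. Place $r=\lfloor P/P_0\rfloor$ copies on disjoint input coordinates, and pad with zero examples. Put the test examples in the first copy.

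Choose $\Lambda$ between $CM^L/\xi$ and twice that value, with $C$ large, so that $\gamma=\Lambda^{L+1}\sqrt{N/r}$ is an integer. Multiply the labels by $\gamma$ and divide the test inputs by $\gamma$.

For $U$ and the input weights $W$ of one copy, let $\Theta$ be the core network with stacks $U_j^{1/2}/\Lambda$ and input weights $W\sqrt{r/N}/\Lambda$. Then $f_{U,W}=\gamma f_\Theta$. Put $c_0=\log\det(\Phi\Phi^\top+T)$. Eqs. 2 and 3 become

$$2H(U)=c_0+N\Lambda^2\min_W\mathcal E(U,W),$$

$$\mathcal E=\|\Theta\|^2+\frac{\Lambda^{2L}}T\|f_\Theta-Y_0\|^2+\frac{\Delta(U)}{N\Lambda^2},$$

where $\Delta(U)=\log\det(K_U+T)-c_0-N\sum_j\log\det U_j$.

**The determinant terms.** Write $\log^+t=\max(0,\log t)$. By Eq. 5, uniformly in $T$,

$$-P\sum_j\log^+\frac1{\lambda_{\min}(U_j)}\le\log\det(K_U+T)-c_0\le P\sum_j\log^+\lambda_{\max}(U_j). \tag{9}$$

The $U_j$ have at most $2M^L$ eigenvalues in total, each at most $\Lambda^2\|\Theta\|^2$. Using $P\le N$ and $\log^+t\le\sqrt t$, we find

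$$\frac{\Delta}{N\Lambda^2}\ge-\frac{2M^L\|\Theta\|}{\Lambda}\quad\text{always},\qquad \frac{\Delta}{N\Lambda^2}\le\frac{L\|\Theta\|}{\Lambda}\quad\text{if all }U_j\succeq I.$$

**The encoding.** Let $E$ be the level of $H$ corresponding to $\mathcal E=L+1+5\xi/4$.

If $\mathcal E\le L+1+3\xi/2$, the lower bound on $\Delta$ and the choice of $\Lambda$ give $\|\Theta\|^2\le L+1+2\xi$ and $\|f_\Theta-Y_0\|\le1$. Proposition 9(b) then applies. Since $N\Lambda^2\xi/8\ge N$, this proves (E2).

For a solution $z$, multiply the weights from Proposition 9(a) by $\Lambda$ and apply Lemma 5(b). After rescaling the input weights, this gives $(U,W)$ with all $U_j\succeq I$, zero residuals, test outputs $z$, and

$$\|\Theta\|^2\le L+1+\xi+2M^L/\Lambda^2.$$

Hence $\mathcal E(U,W)\le L+1+5\xi/4$. The function $\mathcal E$ is convex in $W$, so this bound persists on the segment from $W$ to $W_U$. Along the segment, the test outputs vary continuously and stay near Boolean vectors. They therefore stay near $z$, which proves (E1).

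Finally, the left side of Eq. 9 is at least $-PJ\ge-NJ/2$. If the system is solvable, Lemma 6 applies with $h=(L+2)\Lambda^2=M^{O(1)}$. For $N\ge M^C$ it gives $\epsilon\le e^{-N/2}$. Together with (E2), this proves (E3). ∎

**Threshold gates.** Append $M$ coordinates with values $\eta(2g-\mathbf 1)$ to each training and test input of $\mathcal D_0$. Let gate $m$ equal $1$ when the sum of its appended coordinates over all copies is positive, and $0$ otherwise. The networks in Proposition 9(a) ignore these coordinates. For those in (b), the outputs change by $\lesssim\eta$. The slack in Proposition 9(b) absorbs this change, so the proof above still applies.

## D Proof of Theorem 2

**The data.** Put $d=\lfloor D/2\rfloor$, and choose $d$ *upper* and $d$ different *lower* sets in $\mathcal S$. Let $F$ have rows $A_1(\mathbf 1_S)\cdots A_L(\mathbf 1_S)$ for $S\in\mathcal S$. In this section $F_0$ and $F_1$ denote its upper and lower rows.

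Take two blocks of $d$ input coordinates, with weights $W_0,W_1$, and put $B_{ab}=F_aW_b$. Let $\mathcal D_0$ use probes to impose $B_{00}=I$ and the equations of Lemma 7 on $(X_1,X_2,X_3)=(B_{10},B_{01},B_{11})$. Its test examples read out $z$.

A second data set $\mathcal D_1$ has one new input coordinate $u_S$ for each upper or lower set $S$.

- For upper $S$, it contains $(\mathbf 1_{S'},\,u_S/\eta,\,[S=S']/\eta)$ for all upper $S'$.
- For lower $S$, it contains $(\mathbf 1_{S'},\,u_S/\eta,\,\delta[S=S']/\eta)$ for all upper and lower $S'$.

Let $V$ be the Gram matrix of the upper and lower rows of $F$, plus $\eta^2I$. Let $V_0$ be its upper block, and let $\Gamma$ be the Schur complement of that block. Up to a constant, one copy of $\mathcal D_1$ contributes to $2H$ the amount

$$\operatorname{tr}V_0^{-1}+2d\log\det V_0+\delta^2\operatorname{tr}\Gamma^{-1}+d\log\det\Gamma.$$

Up to another constant, this equals

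$$\Psi=2d\operatorname{tr}\psi(2dV_0)+d\operatorname{tr}\psi(d\Gamma/\delta^2),\qquad\psi(t)=t^{-1}+\log t-1\ge0.$$

Take $N$ copies of $\mathcal D_0$ and $(h_0+2)N$ copies of $\mathcal D_1$, all on disjoint inputs, where $h_0$ is a power of $M$ fixed below. Put the test examples in the first copy of $\mathcal D_0$. If $K_U^0$ and $Y_0$ are the kernel and labels of $\mathcal D_0$, then $2H=\text{const}+N\min_W\mathcal E$, where

$$\mathcal E=\|W\|^2+\|f_{U,W}-Y_0\|^2+\log\det(I+K_U^0)+(h_0+2)\Psi+J(U).$$

All five terms are nonnegative.

**Every solution has low energy.** Given a solution, take $X_1,X_2$ from Lemma 7(a), and prescribe

$$V=\begin{pmatrix}I&0\\X_1&I\end{pmatrix}\begin{pmatrix}I/(2d)&0\\0&\delta^2I/d\end{pmatrix}\begin{pmatrix}I&0\\X_1&I\end{pmatrix}^{\!\top}.$$

This gives $\Psi=0$ and $\|V^{-1}\|\lesssim\delta^{-2}$. For small $\eta$ we have $V-\eta^2I\succeq V/2$. Let $V'$ be $V-\eta^2I$, extended by a diagonal entry $1$ if $D$ is odd.

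Let $\Omega$ have rows $\mathbf 1_S^{\otimes L}$. The forms $p_S$ give a right inverse $\Omega^+$ with entries in $\{0,\pm1\}$. Take $U_j=I$ for $j<L$, and

$$U_L=\Omega^+(V'-\eta\Omega\Omega^\top)(\Omega^+)^\top+\eta I.$$

For small $\eta$ we have $U_L\succeq\eta I$. Moreover, $FF^\top=\Omega U_L\Omega^\top=V'$, as required.

On the original inputs, prescribe the output matrix $B=\binom I{X_1}(I\ \ X_2)$, with a zero row if $D$ is odd. Extend it to the probe coordinates by (P2). The smallest $W$ with $FW=B$ satisfies

$$\|W\|^2=\operatorname{tr}(B^\top V'^{-1}B)\lesssim1+\eta^2/\delta^2,$$

because $\binom I{X_1}^{\!\top}V^{-1}\binom I{X_1}=2dI$.

The residuals vanish, and the test outputs equal $z$. Both $J$ and $\log\det(I+K_U^0)$ are $\lesssim\log(1/\eta)$, which is at most $M$ for large $M$. Thus $\mathcal E\le h_0$ for a power $h_0$ of $M$ that can be fixed before $\delta$ and $\eta$.

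**Low energy yields a solution.** Suppose $\mathcal E\le h_0+2$. Then all weights and residuals are $\lesssim1$, and $\Psi\le1$. Since $\psi(t)\le1$ implies $t\le e^2$, we have $\Gamma\preceq\delta^2I$ for $d\ge8$. With $\Xi=F_1F_0^\top V_0^{-1}$,

$$(F_1-\Xi F_0)(F_1-\Xi F_0)^\top\preceq(-\Xi\ \ I)\,V\,(-\Xi\ \ I)^\top=\Gamma.$$

Therefore $\|X_1-\Xi B_{00}\|\lesssim\delta$ and $\|X_3-\Xi X_2\|\lesssim\delta$. By (P1), $\|B_{00}-I\|\lesssim\eta\le\delta$. Since $\|X_1\|,\|X_2\|\lesssim1$, it follows that $\|X_3-X_1X_2\|\lesssim\delta$. For small $\delta$, Lemma 7(b) and (P1) place the test outputs within $1/20$ of a solution.

**The encoding.** Let $E$ correspond to $\mathcal E=h_0$. We have just proved (E2), and (E1) follows by the segment argument of SI C.3. Since $T=1$, the total log-determinant is nonnegative. The constant omitted from $2H$ is at most $NM^{O(1)}$. For a solvable system, Lemma 6 thus applies with $c_0=0$ and $h=M^{O(1)}$, and gives (E3). ∎

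## E Proof of Theorem 4

### E.1 Convexity in the largest order parameter

Fix the first $L-1$ layers. Then $K_U=\Phi'(U_L\otimes I_{N_0})\Phi'^\top$ for a fixed matrix $\Phi'$, so $Q$ is convex in $U_L$.

In the direction $U_L^{1/2}\Xi U_L^{1/2}$, with $\Xi$ symmetric, the second derivative of $-\log\det U_L$ is $\|\Xi\|^2$. That of $\log\det(K_U+T)$ is

$$-\|O(\Xi\otimes I_{N_0})O^\top\|^2\ge-\min(P,N_0)\|\Xi\|^2.$$

The inequality holds because $O=(K_U+T)^{-1/2}\Phi'(U_L^{1/2}\otimes I)$ is a contraction with $P$ rows.

If $N>\min(P,N_0)+M^L$, the density in Eq. 4 is therefore log-concave in $U_L$. Also, $H$ is $n^{-O(1)}$-strongly convex in $U_L$ wherever $\operatorname{tr}U_L\le n^{O(1)}$.

### E.2 Computing the posterior mean

Use Lemma 5(a) with Cholesky factors, and put $\mathcal L=\det(K_U+T)^{-1/2}e^{-Q/2}$. Then $\langle f\rangle=\mathbb E[\mathcal L\bar f_U]/\mathbb E\mathcal L$, with expectations under the prior. We have

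$$\mathcal L\le n^n,\qquad\mathbb E\mathcal L\ge e^{-n^{O(1)}},\qquad|\bar f_U|\le n^{O(1)}\prod_j(1+\operatorname{tr}U_j).$$

The traces have exponential tails under the prior. We may therefore truncate the factors at size $n^{O(1)}$, with an exponentially small error.

On the truncated region, $\log\mathcal L$ and $\bar f_U$ are bounded by $n^{O(1)}$ and are $n^{O(1)}$-Lipschitz in the factors. Indeed, the kernel is polynomial in the factors, and $(K_U+T)^{-1}\preceq nI$. Rounding the first $k$ factors to a grid of sufficiently small spacing $n^{-O(1)}$ thus changes the ratio by at most $1/(4n)$.

The grid has $n^{O(M^{2k})}$ cells. By Bartlett's decomposition, the entries of the factors are independent scaled normal or chi variables [19]. Each cell probability is therefore a product of one-dimensional integrals, computable to the required relative accuracy in polynomial time. For $k=L$, summing over the cells finishes the proof.

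For $k=L-1$, each cell leaves a log-concave integral over $\{U_L\succeq0,\ \operatorname{tr}U_L\le n^{O(1)}\}$. Translate this convex body by $tI$. Translation increases $\det U_L$ and lowers the logarithm of the remaining factors by at most $n^{O(1)}t$. A sufficiently small $t=n^{-O(1)}$ therefore loses a negligible fraction of the mass. On the translated body, the logarithm of the integrand is $n^{O(1)}$-Lipschitz.

We now use the following result [20, 21]. Let a convex body of polynomial dimension and diameter be given by a membership test, and let it contain a known ball of inverse-polynomial radius. Let $\phi$ be an efficiently computable convex function on it, with polynomial Lipschitz constant. Then, in randomized polynomial time, one can estimate $\int e^{-\phi}$ to inverse-polynomial relative error, and sample its normalized density to inverse-polynomial total variation error.

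Apply this in each cell, estimate the conditional mean of $\bar f_U$ by sampling, and reduce the failure probability by repetition. Combining the cells proves (a).

### E.3 Counting stationary points

Scaling $U_j$ scales $K_U$ by the same factor. Stationarity in this direction gives

$$N(\operatorname{tr}U_j-M^j)\le Y^\top(K_U+T)^{-1}K_U(K_U+T)^{-1}Y\le\|Y\|^2/T.$$

All stationary points therefore have $\operatorname{tr}U_j\le n^{O(1)}$. Partition the possible values of $(U_1^{1/2},\dots,U_k^{1/2})$ into cells of side $t$.

If $k=L$, two points in the same cell have predictions within $n^{O(1)}t$ of each other.

If $k=L-1$, take two stationary points in the same cell. For each, regard $H$ as a function of $U_L$ with the other order parameters fixed. On the region of bounded trace, these two functions differ by a constant plus an error of at most $n^{O(1)}t$. By the strong convexity in SI E.1, their minimizers are within $n^{O(1)}\sqrt t$ of each other, and so are the predictions.

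In both cases, a choice $t=n^{-O(1)}$ leaves at most one member of the family in each of $n^{O(M^{2k})}$ cells. This proves (b). ∎
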